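# Grouping Words at Random Is Nearly Optimal for Sentence Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing each word by a group label shrinks the vocabulary of an NLP system, and context can often recover what the labels hide. We study how much of a sentence such a grouping can retain, measured by the entropy of the whole grouped sentence. We prove that assigning words to $C\ge2$ groups independently and uniformly retains, in expectation, at least a $1-1/\log_2 C$ fraction of what the best $C$-grouping retains. This holds for every finite vocabulary, every sentence length and every distribution of sentences. With $q\ge 2$ random groups, the relative loss against the best $C$-grouping is at most $C/(q\ln C)$. We also show that, for every sufficiently large fixed $C$, guaranteeing a $1-0.827/\log_2 C$ fraction is NP-hard, even on corpora that admit a lossless grouping. Unless NP = RP, the best efficiently achievable ratio is therefore $1-\Theta(1/\log C)$, and an algorithm that never reads the text attains it. The main tool is a Kraft-type inequality for families of groupings, proved by the polynomial method.

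## 1 Introduction

Large vocabularies make language models expensive to store and hard to train on limited data. Chubarian et al. (2021) proposed to merge semantically *diverse* words into groups. Such words occur in different contexts, so a sequence of group labels should still identify its sentence. Their stated aim was a smaller representation under which sentences remain distinguishable. Their theorem concerns a proxy for this aim: it approximates the maximum *unigram* entropy of the groups within a factor of about $1/4$.

The proxy does not see context. For example, take the corpus (a) "cats sleep"; (b) "dogs sleep", and allow two groups. Unigram entropy is maximized only by putting "cats" and "dogs" in one group and "sleep" in the other. Both sentences then read "A B". A similar failure occurs for $k$-gram entropy of every order (Proposition 1).

We work with the aim itself. If $X$ is a random sentence and $\gamma$ is a grouping, the uncertainty that remains after reading the entire grouped sentence is

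$$H(X\mid\gamma(X))=H(X)-H(\gamma(X)).$$

Minimizing ambiguity thus means maximizing the *sentence entropy* $H(\gamma(X))$. We ask:

*"How close can an efficient algorithm come to the grouping that keeps the most information about whole sentences?"*

The experiments of Chubarian et al. offer a hint. On English-to-French translation, their entropy method raises BLEU from 17.6 to 24.1, but a random grouping already reaches 23.3. This suggests a second question:

*"Is there any language on which a carefully designed grouping keeps much more information than a random one?"*

When the number of groups is large, there is not. The usual tools for random hashing do not show this, because one map is reused at every position. Two sentences can differ in a thousand positions and still collide with probability $1/C$, so counting collisions may certify only $\log C$ bits. Conditioning on the preceding words can also fail. The first word may determine all the others, although its group label carries only $\log C$ bits.

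Our starting point is to treat the group label of each word as a variable. One good grouping then certifies that certain polynomials in these variables are nonzero. If random groupings lost much information, one of these polynomials would vanish at a random point to higher order than its degree allows.

We make three contributions. Throughout, $\log$ denotes the base-2 logarithm.

1. *Guarantees for every source.* In expectation, a uniformly random $q$-grouping retains at least a $1-\log(1+(C-1)/q)/\log C$ fraction of the sentence entropy of the best $C$-grouping, for all $C,q\ge2$. We also obtain a tail bound and allow non-uniform independent assignments (§3).

2. *A Kraft inequality for groupings.* We show how codes for the outputs of random groupings combine into a code for the output of any fixed grouping (§4).

3. *Hardness of doing better.* For $q=C$ large, the relative loss of $1/\log C$ cannot be reduced to $0.827/\log C$ in polynomial time unless P = NP (NP = RP for randomized algorithms). For any fixed ratio $C/q$ and large $C$, our bound on the loss is optimal in the same sense within a factor of $1.45$ (§5).

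## 2 Related work

For a single word, the problem is well understood. Cicalese et al. (2018) show that maximizing unigram entropy is strongly NP-hard, and they approximate it within an additive $0.0861$ bits and within a factor $10/11$. These bounds are stronger than that of Chubarian et al. (2021), but they also ignore context.

Lossless groupings of Markov chains are studied by Geiger and Temmel (2014) and Geiger and Hofer-Temmel (2016), who give structural conditions and constructions based on clique partitions. We make no Markov assumption, and we compare with the optimal grouping whether or not it is lossless. We know of no earlier approximation guarantee for sentence entropy on general sources.

Random grouping is also the hashing trick (Weinberger et al., 2009) applied to tokens, as in Xue and Aletras (2022). Chung et al. (2013) analyze one hash function applied to a sequence in which each item has high entropy given its predecessors. Text need not have this property, and our guarantee does not require it.

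Our proof builds on the polynomial method for finite field Kakeya sets (Dvir, 2009), in the version with multiplicities due to Dvir et al. (2013). Multiplicities chosen from probabilities appear in Koetter and Vardy (2003), spaces of polynomials tailored to the vanishing conditions in Bukh and Chao (2021), and lexicographic interpolation in Cerlienco and Mureddu (1995).

The closest earlier result is Theorem 1.3 of Green and Ruzsa (2019). After a change of coordinates, it states that $H(B)\le(1+O(1/\log p))\max_{s\in\mathbb F_p}H(A+sB)$ for random vectors $A,B$ over $\mathbb F_p$. We observe that this yields the ratio $1-O(1/\log C)$ when $q=C=p$ is prime. Take an independent copy $X_\gamma$ of $X$ for every grouping $\gamma$, and let $A=(\gamma(X_\gamma))_\gamma$ and $B=(\gamma^*(X_\gamma))_\gamma$ with $\gamma^*$ optimal. For $q\gg C$, this route bounds the relative loss only by $O(1/\log q)$. Our argument gives $C/(q\ln C)$, needs no field structure on the labels, and covers non-uniform and conditioned assignments.

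Our hardness proof adapts the multi-prover framework of Feige (1998), in the 3-coloring form that Khot et al. (2008) use for combinatorial auctions. Poisson constants arise in a similar way in the concave coverage problems of Barman et al. (2021). We add the analysis of the entropy objective and the passage to an explicit corpus.

## 3 Algorithm for Sentence Entropy Grouping

Let $\mathbb V$ be a finite vocabulary and $[q]=\{1,\dots,q\}$. A *source* is a random sentence $X\in\mathbb V^n$ with an arbitrary distribution. A *$q$-grouping* is a map $\gamma:\mathbb V\to[q]$, applied to sentences word by word. We write

$$\mathrm{OPT}_C(X)=\max_{\gamma:\mathbb V\to[C]}H(\gamma(X)).$$

Entropies are always computed for a fixed grouping. If $\gamma$ is random, then $H(\gamma(X))$ is a random number depending on $\gamma$. A grouping is *lossless* if $H(X\mid\gamma(X))=0$. A *corpus* is an explicit list of distinct sentences of equal length, viewed as the source that is uniform on the list.

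### 3.1 Maximum $k$-gram Entropy Grouping

A natural repair of the unigram objective is to maximize the entropy of the $k$-grams of group labels, read cyclically in each sentence and pooled over the corpus. This gives no guarantee.

**Proposition 1.** *For all $C\ge2$ and $k\ge1$, there is a corpus with $\mathrm{OPT}_C=\log C$ on which every $C$-grouping of maximum $k$-gram entropy has sentence entropy $0$.*

All proofs not given in the main text are in Appendix B.

### 3.2 Independent Random Grouping

Algorithm 1 makes $|\mathbb V|$ random draws and does not depend on the source.

**Algorithm 1** Independent Random Grouping

**Input:** Vocabulary $\mathbb V$
**Parameter:** Number of groups $q\ge2$
**Output:** Grouping $\gamma$

```
1: for each word w in V do
2:     Draw γ(w) uniformly from {1, ..., q}, independently of all other words
3: end for
4: return γ
```

For $C\ge2$ and $0<b<1$, define

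$$\delta(C,b)=\frac{\log(1+b(C-1))}{\log C}\in(0,1).$$

Our main result is the following.

**Theorem 1.** *Let $X$ be any source and let $C\ge2$. Let $\gamma$ assign words to groups independently, with $\Pr[\gamma(w)=c]\le b<1$ for every word $w$ and group $c$. For every set $\mathcal F$ of groupings with $\rho=\Pr[\gamma\in\mathcal F]>b$,*

$$\mathbb E\big[H(\gamma(X))\;\big|\;\gamma\in\mathcal F\big]\ \ge\ \big(1-\delta(C,b/\rho)\big)\,\mathrm{OPT}_C(X).$$

*In particular, Algorithm 1 satisfies*

$$\mathbb E\,H(\gamma(X))\ \ge\ \left(1-\frac{\log\big(1+\frac{C-1}{q}\big)}{\log C}\right)\mathrm{OPT}_C(X).$$

**Corollary 1.** *Let $\gamma$ be the output of Algorithm 1.*

*(a) If $q=C$, then $\mathbb E\,H(\gamma(X))\ge(1-1/\log C)\,\mathrm{OPT}_C(X)$. Moreover, for $0<\varepsilon<1$,*

$$\Pr\big[H(\gamma(X))<(1-\varepsilon)\,\mathrm{OPT}_C(X)\big]\le\frac1{C^\varepsilon-1}.$$

*(b) If some $C$-grouping is lossless, then*

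$$\mathbb E\,H(X\mid\gamma(X))\le\delta(C,1/q)\,H(X)\le\frac{C}{q\ln C}\,H(X).$$

*In this case the same bound applies to the expected loss $I(M;X)-I(M;\gamma(X))$ of information about any variable $M$ jointly distributed with $X$, such as a translation.*

*(c) Theorem 1 also holds for sentences of varying bounded length, and for entropy rates of stationary processes.*

For example, with $4096$ groups a random grouping retains on average more than $11/12$ of the optimum, on every source.

The bound is close to what happens for a single word. If $X$ is uniform on $C$ words, Algorithm 1 loses exactly $\mathbb E\log(1+\mathrm{Bin}(C-1,1/q))$ of the $\log C$ available bits. Theorem 1 says that moving this expectation inside the logarithm pays for all possible dependencies between words.

## 4 Entropy Maximization as Polynomial Interpolation

We introduce a real variable $t_w$ for each word $w$, and a variable $z_i$ for each position $i$. A grouping is then a point of $\mathbb R^{\mathbb V}$. For a sentence $x$, let $t_x=(t_{x_1},\dots,t_{x_n})$. The sentence defines the linear subspace $\{(t,z):z=t_x\}$, and two sentences collide under $\gamma$ exactly when their subspaces meet above $t=\gamma$.

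The *multiplicity* $\operatorname{mult}(g,a)$ of a polynomial $g$ at a point $a$ is the least order of a partial derivative of $g$ that is nonzero at $a$. A derivative of order $r$ lowers multiplicity by at most $r$. Composition with an affine map does not lower it.

We call a random grouping $\gamma$ *$b$-spread* if

$$\mathbb E\operatorname{mult}(g,\gamma)\le b\deg g\qquad\text{for all nonzero }g\in\mathbb R[t].$$

The first lemma is a weighted form of Lemma 8 of Dvir et al. (2013), in the numbering of the arXiv version.

**Lemma 1.** *In the setting of Theorem 1, $\gamma$ conditioned on $\gamma\in\mathcal F$ is $(b/\rho)$-spread.*

For the next three lemmas, fix $b\in(0,1)$ and a grouping $\gamma^*:\mathbb V\to[C]$, and put $\alpha=1-\delta(C,b)$. This exponent is chosen so that

$$u^\alpha\ge b+(1-b)u\qquad\text{for }1/C\le u\le1.\tag{1}$$

Indeed, the left side is concave, and equality holds at both endpoints. We write $\mathbb N=\{0,1,\dots\}$, and $|j|$ for the sum of the entries of a multi-index $j$.

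We first decide in what order to interpolate at the $C$ labels of a single position.

**Lemma 2.** *Let $\tau>0$ and let $m_1,\dots,m_C\ge0$ be not all zero. There is a sequence $c_0,c_1,\dots$ in $\{c:m_c>0\}$ such that, with $r_k=\#\{l<k:c_l=c_k\}$,*

$$\sum_{k\ge0}m_{c_k}^\alpha\,e^{-\tau(bk+(1-b)r_k)}\ \ge\ \frac1\tau\Big(\sum_c m_c\Big)^\alpha.$$

Applying this position by position gives an interpolation family for whole sentences.

**Lemma 3.** *Let $\gamma^*$ be injective on a nonempty set $T\subseteq\mathbb V^n$. Let $G:T\to(0,\infty)$ and $\tau>0$. For every $j\in\mathbb N^n$, one can choose a sentence $x(j)\in T$, a multi-index $\beta(j)\in\mathbb N^n$ and a homogeneous polynomial $B_j(t,z)$ of degree $|j|$ so that the following hold.*

*(a) For every finite nonempty $J\subset\mathbb N^n$, the matrix with entries*

$$M_{ij}(t)=\big(\partial_z^{\beta(i)}B_j\big)(t,t_{x(i)}),\qquad i,j\in J,$$

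*has nonzero determinant in $\mathbb R[t]$.*

*(b)*

$$\sum_{j\in\mathbb N^n}G(x(j))\,e^{-\tau(b|j|+(1-b)|\beta(j)|)}\ \ge\ \tau^{-n}\Big(\sum_{x\in T}G(x)^{1/\alpha}\Big)^{\alpha}.$$

As an example, let $n=1$ and $T=\mathbb V=\{\text{cats},\text{dogs}\}$, with equal weights. The sentences $x(j)$ alternate between the two words, and $\beta(j)=\lfloor j/2\rfloor$. The polynomials are $1$, $z-t_{\text{cats}}$, $(z-t_{\text{cats}})(z-t_{\text{dogs}})$, and so on. Each determinant is a nonzero multiple of a power of $t_{\text{cats}}-t_{\text{dogs}}$.

The next lemma is the core of the proof. Suppose each outcome of $\gamma$ comes with its own code for grouped sentences. The lemma says that the average code lengths, multiplied by $1/\alpha$, satisfy Kraft's inequality on any set of sentences that $\gamma^*$ distinguishes.

**Lemma 4 (Kraft inequality for groupings).** *Let $\gamma$ be a $b$-spread random $q$-grouping with support $\Gamma$. For each $\gamma\in\Gamma$, let $P_\gamma$ be a probability distribution on $[q]^n$, and define*

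$$G(x)=\prod_{\gamma\in\Gamma}P_\gamma(\gamma(x))^{\Pr[\gamma]}.$$

*If $\gamma^*$ is injective on $T\subseteq\mathbb V^n$, then $\sum_{x\in T}G(x)^{1/\alpha}\le1$.*

*Proof.* Call the sum $S$. We may discard sentences with $G(x)=0$ and assume that $T$ is nonempty. Fix $\tau>0$ and take the family from Lemma 3. Put

$$h_\gamma(z)=\frac1\tau\ln\frac1{P_\gamma(z)}\in[0,\infty],\qquad h(x)=\mathbb E\,h_\gamma(\gamma(x))=\frac1\tau\ln\frac1{G(x)}.$$

For real $\ell\ge0$, define the finite sets

$$U_\ell=\big\{(\mu,j)\in\mathbb N^{\mathbb V}\times\mathbb N^n:\ b(|\mu|+|j|)+(1-b)|\beta(j)|+h(x(j))<\ell\big\},$$

$$K_\ell=\big\{(\gamma,z,\nu)\in\Gamma\times[q]^n\times\mathbb N^{|\mathbb V|+n}:\ |\nu|+h_\gamma(z)<\ell\big\}.$$

*Step 1: $|U_\ell|\le|K_\ell|$.* Suppose not. Then there are real numbers $a_{\mu,j}$, not all zero, such that

$$f(t,z)=\sum_{(\mu,j)\in U_\ell}a_{\mu,j}\,t^\mu B_j(t,z)$$

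satisfies the linear conditions $\partial^\nu f(\gamma,z)=0$ for all $(\gamma,z,\nu)\in K_\ell$. Hence

$$\operatorname{mult}\big(f,(\gamma,z)\big)\ge\ell-h_\gamma(z)\qquad\text{for all }\gamma\in\Gamma,\ z\in[q]^n.\tag{2}$$

Let $d$ be the largest value of $|\mu|+|j|$ with $a_{\mu,j}\ne0$. Put $p_j(t)=\sum_{|\mu|=d-|j|}a_{\mu,j}t^\mu$, and let $J=\{j:p_j\ne0\}$, which is finite and nonempty. For $i\in J$, the polynomial

$$g_i(t)=\big(\partial_z^{\beta(i)}f\big)(t,t_{x(i)})$$

has degree at most $d-|\beta(i)|$. Its homogeneous part of that degree is $\sum_{j\in J}M_{ij}p_j$. By Lemma 3(a), this part is nonzero for some $i\in J$. Fix such an $i$.

By (2), $\operatorname{mult}(g_i,\gamma)\ge\ell-h_\gamma(\gamma(x(i)))-|\beta(i)|$. Taking expectations and using that $\gamma$ is $b$-spread, we get

$$\ell-h(x(i))-|\beta(i)|\le b\,(d-|\beta(i)|).$$

On the other hand, $i\in J$ implies that $(\mu,i)\in U_\ell$ for some $\mu$ with $|\mu|+|i|=d$. Thus $bd+(1-b)|\beta(i)|+h(x(i))<\ell$, a contradiction.

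*Step 2: averaging over $\ell$.* Integrate $|U_\ell|\le|K_\ell|$ against $\tau e^{-\tau\ell}\,d\ell$ on $[0,\infty)$. An element that is present exactly when $\ell>s$ contributes $e^{-\tau s}$. Since $\sum_zP_\gamma(z)=1$, we obtain

$$(1-e^{-\tau b})^{-|\mathbb V|}\sum_jG(x(j))\,e^{-\tau(b|j|+(1-b)|\beta(j)|)}\ \le\ |\Gamma|\,(1-e^{-\tau})^{-|\mathbb V|-n}.$$

By Lemma 3(b), the sum over $j$ is at least $\tau^{-n}S^\alpha$. The number $S$ does not depend on $\tau$, so multiplying by $\tau^{|\mathbb V|+n}$ and letting $\tau\to0$ gives

$$S^\alpha\le b^{|\mathbb V|}\,|\Gamma|.\tag{3}$$

*Step 3: removing the constant.* The right side of (3) does not depend on $n$. Apply (3) to the set $T^k\subseteq\mathbb V^{nk}$ and the product distributions $P_\gamma^{\otimes k}$. The grouping $\gamma^*$ is injective on $T^k$, and $G$ is multiplicative under concatenation. Therefore $S^{k\alpha}\le b^{|\mathbb V|}|\Gamma|$ for every $k$, which forces $S\le1$. $\square$

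We can now prove the main theorem.

*Proof of Theorem 1.* Condition $\gamma$ on $\mathcal F$. By Lemma 1, we may apply Lemma 4 with $\alpha=1-\delta(C,b/\rho)$. Let $\gamma^*$ be an optimal $C$-grouping, let $Y=\gamma^*(X)$, and let $P_\gamma$ be the distribution of $\gamma(X)$. Then $G$ is positive on the support of $X$, and

$$\mathbb E_X\log\frac1{G(X)}=\mathbb E_\gamma H(\gamma(X)).$$

For each value $y$ of $Y$, choose a sentence $x_y$ that maximizes $G$ subject to $\gamma^*(x_y)=y$. The grouping $\gamma^*$ is injective on these sentences, so $\sum_yG(x_y)^{1/\alpha}\le1$. Gibbs' inequality gives

$$H(Y)\le\frac1\alpha\,\mathbb E\log\frac1{G(x_Y)}\le\frac1\alpha\,\mathbb E\log\frac1{G(X)}=\frac1\alpha\,\mathbb E_\gamma H(\gamma(X)).\qquad\square$$

## 5 Hardness

We now show that reading the text helps an efficient algorithm very little in the worst case. Define

$$\kappa(\lambda)=\mathbb E\log\big(1+\mathrm{Poisson}(\lambda)\big),\qquad\kappa(1)=0.82724\ldots$$

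**Theorem 2.** *Let $\lambda>0$ and $0<\varepsilon<\kappa(\lambda)$. There is $C_0$ such that, for all fixed integers $C\ge C_0$ and $2\le q\le C/\lambda$, it is NP-hard to distinguish the following cases for a corpus $X$.*

*Yes: some $C$-grouping is lossless, so $\mathrm{OPT}_C(X)=H(X)$.*

*No: $\displaystyle \mathrm{OPT}_q(X)\le\Big(1-\frac{\kappa(\lambda)-\varepsilon}{\log C}\Big)H(X)$.*

Take $\lambda=1$ and $\varepsilon=0.0002$. For large $C$, a polynomial-time algorithm with ratio $1-0.827/\log C$ would separate the two cases, since the entropy of its output can be evaluated. This would give P = NP, or NP = RP if the algorithm is randomized and the ratio holds in expectation.

For general $\lambda=C/q$, Theorem 1 bounds the relative loss by $\log(1+\lambda)/\log C$. To compare the two bounds, let $N\sim\mathrm{Poisson}(\lambda)$. We have $\log(1+N)\ge\sum_{i=1}^N1/i$, and the derivative in $\lambda$ of the expectation of this sum is $\mathbb E\frac1{N+1}\ge\frac1{1+\lambda}$. Hence $\kappa(\lambda)\ge\ln(1+\lambda)$, so $\log(1+\lambda)$ exceeds $\kappa(\lambda)$ by a factor of at most $1/\ln2<1.45$.

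### 5.1 Construction

**Starting problem.** We use two published results.

- There is $\eta>0$ for which it is NP-hard to distinguish 3-colorable graphs from *$\eta$-far* graphs, meaning those in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic (Petrank, 1994).
- If a two-player one-round game has value at most $1-\eta'$, then its $u$-fold parallel repetition has value at most $\theta^u$. Here $\theta<1$ depends only on $\eta'>0$ and on the sizes of the answer sets (Raz, 1998).

Given a graph, choose a uniform edge $e$ and a uniform endpoint $v$ of $e$. One player receives $e$ and names distinct colors in $\mathbb Z_3$ for its endpoints. The other receives $v$ and names a color. They win if they agree on $v$. On an $\eta$-far graph this game has value at most $1-\eta/2$. Its $u$-fold repetition therefore has value at most $\theta^u$, for an absolute constant $\theta<1$.

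**Questions and answers.** Fix integers $k\ge2$ and $u\ge1$. Put $r=ku$, and split $[r]$ into $k$ blocks of size $u$. Let $\omega=((e_i,v_i))_{i\in[r]}$ be a tuple of edge–endpoint pairs. For $j\in[k]$, the *question* $Q_j(\omega)$ consists of the index $j$, the edges $e_i$ for $i$ in block $j$, and the vertices $v_i$ for all other $i$.

Let $D$ be a positive multiple of $6^r$. Let $\Lambda$ be the set of six ordered pairs of distinct colors. The *answers* form the set $A=\Lambda^r\times[D/6^r]$, which has size $D$.

We define a projection $\pi_{\omega,j}:A\to\mathbb Z_3^r$ coordinate by coordinate. For $i$ in block $j$, read the $i$-th pair as colors for the endpoints of $e_i$, listed in a fixed order, and output the color of $v_i$. For other $i$, output the first entry of the $i$-th pair. Every fiber of $\pi_{\omega,j}$ has size $D/3^r$.

**Words and contexts.** The words are all pairs $(Q,a)$ of a question and an answer. For every $\omega$ and every map $\sigma:\mathbb Z_3^r\to[k]$, we form the *context*

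$$S_{\omega,\sigma}=\big\{(Q_j(\omega),a):\ j\in[k],\ a\in A,\ \sigma(\pi_{\omega,j}(a))=j\big\}.$$

Each element of $\mathbb Z_3^r$ contributes one fiber, so every context has exactly $D$ words. For fixed $k,u,D$, the list of contexts can be computed in polynomial time.

**Lemma 5.** *For all $\lambda,\varepsilon>0$, there are $k$ and $u$ such that the following hold for every positive multiple $D$ of $6^{ku}$.*

*(a) If the graph is 3-colorable, some $D$-grouping is injective on every context.*

*(b) If the graph is $\eta$-far and $q\le D/\lambda$, then every $q$-grouping $\gamma$ satisfies*

$$\mathbb E_{\omega,\sigma}H(\gamma(W_{\omega,\sigma}))\le\log D-\kappa(\lambda)+\varepsilon.$$

*Here $\omega$ and $\sigma$ are independent and uniform, and $W_{\omega,\sigma}$ is a uniform word of $S_{\omega,\sigma}$.*

### 5.2 From Contexts to a Corpus

*Proof of Theorem 2.* By continuity, choose $0<\lambda'<\lambda$ with $\kappa(\lambda')\ge\kappa(\lambda)-\varepsilon/3$. Apply Lemma 5 with $\lambda'$ and $\varepsilon/3$. Let $D$ be the largest multiple of $6^{ku}$ that is at most $C$. For large $C$ we have $q\le C/\lambda\le D/\lambda'$.

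List the contexts as $S_0,\dots,S_{N-1}$, one for each pair $(\omega,\sigma)$, and put $n=\lceil\log N\rceil$. Add two new words, "0" and "1". A sentence of the corpus consists of the $n$-bit representation of an index $i<N$, followed by any $n$ words from $S_i$. There are $ND^n$ sentences, which is polynomial in $N$ for fixed $C$. Also

$$H(X)=\log N+n\log D\le n(1+\log C).$$

If the graph is 3-colorable, extend the grouping from Lemma 5(a) by placing "0" and "1" in two different existing groups. A grouped sentence reveals $i$, and then reveals each remaining word. The grouping is lossless.

If the graph is $\eta$-far, condition on the index. The remaining words are then independent and uniform on its context. By Lemma 5(b), every $q$-grouping satisfies

$$H(\gamma(X))\le\log N+n\big(\log D-\kappa(\lambda)+\tfrac{2\varepsilon}3\big)\le\Big(1-\frac{\kappa(\lambda)-2\varepsilon/3}{1+\log C}\Big)H(X).$$

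For large $C$, this implies the stated bound. $\square$

## 6 Conclusion

We analyzed word grouping through the information that it retains about whole sentences. On every source, independent random grouping loses in expectation at most a $1/\log C$ fraction of the optimum. For large $C$, guaranteeing a loss of $0.827/\log C$ is NP-hard. We have not determined the exact constant between $\kappa(1)$ and $1$.

Our results concern retained information and independent assignments. They do not address how easily a network learns from the groups, or random groupings with prescribed group sizes such as those in the experiments of Chubarian et al. (2021). They do show that, when there are many groups, no design principle, semantic diversity included, can retain substantially more sentence entropy than chance.

## Appendix A Used notation

- $\mathbb V$: the vocabulary
- $X$: a random sentence
- $\gamma$, $q$: a grouping and its number of groups
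- $\gamma^*$, $C$: the grouping we compare with and its number of groups
- $\mathrm{OPT}_C(X)$: the largest sentence entropy of a $C$-grouping
- $\delta(C,b)$, $\alpha$: the relative loss bound and the ratio $1-\delta(C,b)$
- $t_w$, $z_i$: the variables for a word and for a position
- $t_x$: the tuple $(t_{x_1},\dots,t_{x_n})$
- $\operatorname{mult}(g,a)$: the multiplicity of $g$ at $a$
- $\kappa(\lambda)$: the value $\mathbb E\log(1+\mathrm{Poisson}(\lambda))$

## Appendix B Omitted proofs

*Proof of Proposition 1.* Take a de Bruijn cycle of order $k$ over $[C]$, that is, a cyclic string containing every string of length $k$ exactly once. The words are $w_1,\dots,w_{C-1}$ and $v_1,\dots,v_C$. For $j\in[C]$, the $j$-th sentence is the cycle with each symbol $c<C$ written as $w_c$ and the symbol $C$ written as $v_j$. Any grouping that separates the words $v_j$ has sentence entropy $\log C$.

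The grouping $w_c\mapsto c$, $v_j\mapsto C$ has the largest possible $k$-gram entropy, $k\log C$. Hence every maximizer has uniform $k$-grams, and so gives each group frequency $1/C$. Each $w_c$ already has frequency $1/C$ and must be alone in its group. All the words $v_j$ then share the last group, so all sentences have the same image. $\square$

*Proof of Corollary 1.* (a) The first claim follows from $\delta(C,1/C)\le1/\log C$. For the second, let $\mathcal F$ be the event in question and suppose its probability $\rho$ exceeds $1/(C^\varepsilon-1)$. Then $\rho>1/C$, and

$$\delta\big(C,1/(C\rho)\big)\le\frac{\log(1+1/\rho)}{\log C}<\varepsilon.$$

Theorem 1 shows that the mean of $H(\gamma(X))$ over $\mathcal F$ is at least $(1-\varepsilon)\mathrm{OPT}_C(X)$. This contradicts the definition of $\mathcal F$.

(b) Here $\mathrm{OPT}_C(X)=H(X)$, so Theorem 1 gives the first inequality. The second follows from $\ln(1+x)\le x$. For each fixed $\gamma$,

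$$I(M;X)-I(M;\gamma(X))=I(M;X\mid\gamma(X))\le H(X\mid\gamma(X)).$$

(c) Groupings preserve the length $L$, so $H(\gamma(X))=H(L)+H(\gamma(X)\mid L)$. Apply Theorem 1 to each conditional distribution and average. For a stationary process, apply it to the first $n$ words, divide by $n$, and let $n\to\infty$. There are finitely many groupings, so the limit commutes with the expectation and the maximum. $\square$

*Proof of Lemma 1.* Multiplicities are nonnegative, so conditioning on $\mathcal F$ increases their expectation by a factor of at most $1/\rho$. It suffices to show that the unconditioned $\gamma$ is $b$-spread. We follow the induction of Dvir et al. (2013) on the number of variables. The case of no variables is trivial.

Single out a word $w$ and write $g=\sum_{k\le s}g_k(t')\,t_w^k$ with $g_s\ne0$. Then $\deg g_s\le\deg g-s$. Fix the labels $\gamma'$ of the other words and let $r=\operatorname{mult}(g_s,\gamma')$. Choose a derivative $\partial$ of order $r$ in $t'$ with $\partial g_s(\gamma')\ne0$. The univariate polynomial $\tilde g=(\partial g)(\gamma',\cdot)$ has degree exactly $s$, and

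$$\operatorname{mult}(g,\gamma)\le r+\operatorname{mult}(\tilde g,\gamma(w)).$$

The multiplicities of the roots of $\tilde g$ sum to at most $s$, so the last term has expectation at most $bs$. By induction, $\mathbb E\,r\le b(\deg g-s)$. Adding the two bounds completes the proof. $\square$

*Proof of Lemma 2.* Give each label $c$ the initial weight $m_c$. At step $k=0,1,\dots$, let $c_k$ be a label of largest current weight, and multiply its weight by $e^{-\tau(1-b)/\alpha}$.

Let $W_k>0$ be the total weight before step $k$, and let $u_kW_k$ be the weight of $c_k$ at that time. Then $1/C\le u_k\le1$, and $u_kW_k=m_{c_k}e^{-\tau(1-b)r_k/\alpha}$. With $R_k=e^{-\tau bk}W_k^\alpha$, the $k$-th term of the sum in the lemma equals $u_k^\alpha R_k$.

By convexity of the exponential,

$$W_{k+1}=W_k\big(1-u_k+u_ke^{-\tau(1-b)/\alpha}\big)\ge W_k\,e^{-\tau(1-b)u_k/\alpha}.$$

Together with (1), this gives

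$$R_{k+1}\ge R_k\,e^{-\tau(b+(1-b)u_k)}\ge R_k\,(1-\tau u_k^\alpha).$$

Thus $u_k^\alpha R_k\ge(R_k-R_{k+1})/\tau$. Since $R_k\le e^{-\tau bk}R_0\to0$, summing over $k$ gives at least $R_0/\tau=(\sum_cm_c)^\alpha/\tau$. $\square$

*Proof of Lemma 3.* Let $\mathcal Y=\gamma^*(T)\subseteq[C]^n$, and transfer $G$ to $\mathcal Y$ through the bijection $\gamma^*$. For every nonempty weighted set $\mathcal Y$, we construct points $y(j)\in\mathcal Y$, multi-indices $\beta(j)$ and polynomials $\bar B_j(z)$ with three properties.

1. $\bar B_j$ is a product of $|j|$ factors $z_l-c$, where each $c$ occurs as a coordinate of a point of $\mathcal Y$.
2. $(\partial^{\beta(i)}\bar B_j)(y(i))$ is zero if $i$ precedes $j$ lexicographically, and is nonzero if $i=j$.
3. Inequality (b) holds with $y(j)$ in place of $x(j)$.

We use induction on $n$. For $n=0$ there is one point and one index, and we take $\bar B=1$.

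For $n\ge1$, let $\mathcal Y_c=\{y':(c,y')\in\mathcal Y\}$, with the inherited weights, and let $m_c=\sum_{y'\in\mathcal Y_c}G(c,y')^{1/\alpha}$. Take $c_k$ and $r_k$ from Lemma 2. For each nonempty $\mathcal Y_c$, take the family $y^c,\beta^c,\bar B^c$ given by induction. For $j=(k,j')$, set

$$y(j)=\big(c_k,\,y^{c_k}(j')\big),\qquad\beta(j)=\big(r_k,\,\beta^{c_k}(j')\big),$$

$$\bar B_j(z)=\prod_{l<k}(z_1-c_l)\cdot\bar B^{c_k}_{j'}(z_2,\dots,z_n).$$

Property 1 is clear.

For property 2, let $i=(s,i')$. If $s<k$, then $c_s$ is a root of $\prod_{l<k}(z_1-c_l)$ of multiplicity at least $r_s+1$. The $r_s$-th derivative in $z_1$ therefore vanishes at $c_s$. If $s=k$, the multiplicity is exactly $r_s$. This factor then contributes a nonzero constant, and induction applies to the remaining factor.

For property 3, sum first over $j'$. By induction, the left side of (b) is at least

$$\tau^{-(n-1)}\sum_{k\ge0}m_{c_k}^\alpha\,e^{-\tau(bk+(1-b)r_k)}.$$

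Lemma 2 bounds this below by $\tau^{-n}(\sum_cm_c)^\alpha$, as required.

Finally, let $x(j)$ be the sentence of $T$ with $\gamma^*(x(j))=y(j)$. For each label $c$ used by $\gamma^*$, fix a word $w_c$ with $\gamma^*(w_c)=c$. Obtain $B_j$ from $\bar B_j$ by replacing every factor $z_l-c$ with $z_l-t_{w_c}$. Then $B_j$ is homogeneous of degree $|j|$, and (b) holds.

At the point $t=\gamma^*$, we have $B_j(\gamma^*,z)=\bar B_j(z)$ and $t_{x(i)}=y(i)$. By property 2, the matrix $(M_{ij}(\gamma^*))_{i,j\in J}$ is triangular with nonzero diagonal. Its determinant is nonzero, which proves (a). $\square$

*Proof of Lemma 5.* (a) Let $\chi$ be a proper 3-coloring. For each question $Q$, define $a_Q\in\Lambda^r$ as follows. At an edge, use the colors of its endpoints. At a vertex $v$, use $(\chi(v),\chi(v)+1)$.

The group of $r$-tuples of permutations of $\mathbb Z_3$ acts simply transitively on $\Lambda^r$. Every word therefore has a unique form $(Q,(g\cdot a_Q,m))$, where $g=(g_1,\dots,g_r)$ is such a tuple and $m\in[D/6^r]$. Assign this word to the group $(g,m)$. There are $D$ groups.

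Fix $\omega$ and $(g,m)$. Each question $Q_j(\omega)$ has exactly one word in this group, and its projection is $(g_i(\chi(v_i)))_{i\in[r]}$, whatever $j$ is. Hence exactly one of these $k$ words belongs to $S_{\omega,\sigma}$.

(b) Fix $\gamma$. Let $N_c$ be the number of words of $S_{\omega,\sigma}$ in group $c$, and let $\varphi(x)=x\log x$, with $\varphi(0)=0$. Then

$$H(\gamma(W_{\omega,\sigma}))=\log D-\frac1D\sum_{c=1}^q\varphi(N_c).\tag{4}$$

Given $\omega$, let $s_c$ count the words of group $c$ among the $kD$ words $(Q_j(\omega),a)$. Thus $\sum_cs_c=kD$ and $\mathbb E_\sigma N_c=s_c/k$. Call $c$ *matched* if two of these $s_c$ words have different indices $j$ and equal projections.

Put $\psi(s)=\mathbb E\,\varphi(\mathrm{Bin}(s,1/k))$. Then $\psi(0)=0$ and, for $s\ge1$,

$$\psi(s)=\frac sk\,\mathbb E\log\big(1+\mathrm{Bin}(s-1,1/k)\big).\tag{5}$$

Since $\varphi$ is convex, the increments $\psi(s+1)-\psi(s)$ are nondecreasing. So the piecewise linear extension of $\psi$ is convex, and $\psi(s)/s$ is nondecreasing.

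*Unmatched groups.* Suppose $c$ is unmatched, and let $m_y$ of its $s_c$ words project to $y\in\mathbb Z_3^r$. These $m_y$ words all have the same index $j$. Therefore $N_c=\sum_ym_y\xi_y$, where the $\xi_y$ are independent Bernoulli variables of mean $1/k$.

Replacing $m\xi$ by a sum of $m$ independent copies $\xi^{(1)},\dots,\xi^{(m)}$ cannot increase the expectation of a convex function, because that sum is the average of the variables $m\xi^{(l)}$. Doing this for each $y$ gives $\mathbb E_\sigma\varphi(N_c)\ge\psi(s_c)$.

*Matched groups.* By (5) and Jensen's inequality,

$$\psi(s)\le\frac sk\log\Big(1+\frac sk\Big)\le\varphi(s/k)+\log e.$$

Hence every group satisfies $\mathbb E_\sigma\varphi(N_c)\ge\varphi(s_c/k)\ge\psi(s_c)-2$.

*Few groups are matched.* Let $L>0$. At most $kD/L$ groups have $s_c>L$. To count the others, fix $c$ and indices $j\ne j'$. Let players $j$ and $j'$ answer a question $Q$ with a uniform $a$ such that $\gamma(Q,a)=c$, or arbitrarily if there is none.

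Once the coordinates of $\omega$ outside block $j$ are fixed, these players are playing the $u$-fold repeated game on block $j$. Their projections therefore agree with probability at most $\theta^u$. Whenever $c$ is matched through $j,j'$ and $s_c\le L$, they agree with probability at least $L^{-2}$. Summing over $c,j,j'$, the expected number of matched groups is at most

$$kD/L+qk^2L^2\theta^u.$$

*Combining the bounds.* Take $k$ large enough that $s_0=\lfloor k\lambda\rfloor\ge1$. Since $kD/q\ge s_0$, convexity and (5) give

$$\sum_c\psi(s_c)\ge q\,\psi(kD/q)\ge kD\,\frac{\psi(s_0)}{s_0}=D\,\mathbb E\log\big(1+\mathrm{Bin}(s_0-1,1/k)\big).$$

Substituting into (4) and using $q\le D/\lambda$, we obtain

$$\mathbb E_{\omega,\sigma}H(\gamma(W_{\omega,\sigma}))\le\log D-\mathbb E\log\big(1+\mathrm{Bin}(s_0-1,1/k)\big)+\frac{2k}L+\frac{2k^2L^2\theta^u}{\lambda}.$$

As $k\to\infty$, the binomial variable converges in distribution to $\mathrm{Poisson}(\lambda)$. By Fatou's lemma, we can choose $k$ so that the expected logarithm is at least $\kappa(\lambda)-\varepsilon/3$. We then choose $L$, and finally $u$, so that each of the last two terms is at most $\varepsilon/3$. None of these choices depends on $D$, $q$ or the graph. $\square$
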